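# Wrong Meteorologists Need Only Be Tested: Nearly Tight Bounds for Feature Selection in KWIK Learning and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is given $k$ classifiers, one of which sorts inputs into $C$ types that determine a distribution over $L$ outcomes. We prove three results about the cost of not knowing which classifier is right. First, for $C,L\ge2$ and small $\epsilon,\delta$, the worst-case KWIK sample complexity in total variation is $\tilde\Theta(C(L+k\sqrt L)/\epsilon^2)$. Training one learner per classifier, as the Adaptive $k$-Meteorologists Algorithm does, costs order $kCL/\epsilon^2$. Second, for any outcome family learnable in Hellinger distance, each type of each classifier costs as much as an *identity test*, up to logarithms, a rescaling of $\epsilon$, and additive terms. Third, feature selection in relocatable action models with $A$ actions has sample complexity of exploration $\tilde O(AC(L+k\sqrt L)/(\epsilon^2(1-\gamma)^3))$. We give a matching lower bound for $L\ge3$ and small $\epsilon,\delta$, when $1/(1-\gamma)\ge L+\log_2(kC)$ and the number of states is unrestricted.

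## 1. Introduction

Suppose a town employs $k$ apprentice meteorologists, each devoted to a different instrument. An instrument has $C$ possible readings, and there are $L$ kinds of weather. One instrument really does determine tomorrow's odds, but nobody knows which one, or what its readings mean. A forecast may be published only when it is known to be accurate. Must the town wait until every apprentice is fully trained?

Diuk, Li, and Leffler (2009) study such questions in the KWIK framework (Li et al., 2008). Their Adaptive $k$-Meteorologists Algorithm combines $k$ sub-algorithms with sample complexities $\zeta_1,\dots,\zeta_k$. For binary labels it pays $\sum_j\zeta_j$, a term they call unavoidable, plus $\tilde O(k/\epsilon^2)$ for the selection. Their SCRAM-$R_{\max}$ algorithm uses the same method to choose among a robot's terrain classifiers, where an action can have many outcomes. With $L$ outcomes, the sum is of order $kCL/\epsilon^2$.

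Our first contribution is to determine how far this sum can be improved. We prove a lower bound of $\Omega(C(L+k\sqrt L)/\epsilon^2)$ for suitable classifiers, and give a polynomial-time algorithm that attains it, up to logarithms, for all classifiers. The cost of learning is thus paid once, and the remaining candidates cost only a test. In particular, choosing among $\sqrt L$ classifiers is almost as cheap as being told the right one. For binary outcomes there is no such gain.

The second contribution extends the connection with testing to arbitrary Hellinger-learnable families of distributions, at the price of larger additive terms. The third concerns the problem solved by SCRAM-$R_{\max}$. For long horizons and unrestricted state spaces, we determine its sample complexity in $k,C,A,L,\epsilon$ and $\gamma$, up to logarithms.

Earlier work on selecting state representations learns a model for each candidate (Maillard et al., 2011). General-purpose bounds (Osband & Van Roy, 2014) multiply an eluder dimension by a log-covering number, and here also contain the product $kL$. Modi et al. (2020) show that linear dependence on the number of candidate abstractions can be necessary. To our knowledge, the coefficient of $k$ had not been determined for many-valued outcomes.

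The gap between testing and learning has been used for collections of distributions (Levi et al., 2013), multi-task averaging (Marienwald et al., 2021), and learning with advice (Bhattacharyya et al., 2025). In those settings each source supplies i.i.d. samples. A type of a wrong classifier instead supplies an adaptively chosen sequence of distributions. With one sample from each of many unrestricted distributions, sublinear testing is impossible even without adaptivity (Garg et al., 2023). Our test avoids this obstacle by using the forecasts of rival classifiers without trusting them.

## 2. KWIK Learning with Candidate Classifiers

### 2.1. The KWIK Model

At each timestep the environment picks an input $x$, possibly depending on the target and the entire past. The learner either predicts a distribution or outputs $\perp$. After $\perp$, it observes a fresh outcome $y$ drawn from the target distribution $p_x$.

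A learner has *sample complexity* $\zeta$ if, for every target and environment, with probability at least $1-\delta$:

1. every prediction is within total variation distance $\epsilon$ of $p_x$;
2. at most $\zeta$ outputs are $\perp$.

### 2.2. The $k$-Classifiers Problem

The learner knows classifiers $\sigma_1,\dots,\sigma_k:X\to[C]$ and a family $\mathcal P$ of distributions. The target is $p_x=\theta_{\sigma_{j^*}(x)}$ for an unknown index $j^*$ and unknown $\theta_1,\dots,\theta_C\in\mathcal P$. The *cell* $(j,\ell)$ is the set $\sigma_j^{-1}(\ell)$. Except where stated, $\mathcal P$ consists of all distributions on $L$ outcomes.

Let $n_{\rm test}(\epsilon)$ be the least sample size for which every $q\in\mathcal P$ has an *identity test*. Such a test accepts samples from $q$ with probability at least $0.9$. It accepts samples from any $p\in\mathcal P$ with $\mathrm{TV}(p,q)>\epsilon$ with probability at most $0.1$.

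We write $p(g)$ for the mean of $g$ under $p$, and define
$$d(q,r)=\sum_o\big(\sqrt{q(o)}-\sqrt{r(o)}\big)^2,\qquad f_{q,r}=\frac{q-r}{q+r},\qquad \Delta(q,r)=\sum_o\frac{(q(o)-r(o))^2}{q(o)+r(o)},$$
with $0/0=0$. The Hellinger distance $\sqrt d$ is a metric, and $\mathrm{TV}^2\le d\le\Delta\le2$.

We use four absolute constants, chosen in this order: $\eta=10^{-3}$, a small $c_0$, a smaller $\beta$, and an integer $K$ that is large in terms of $\beta$. The symbols $c$ and $\lesssim$ involve constants that do not depend on $\beta$ or $K$.

### 2.3. Solution

Fix a power of two $R_0\le1$, and let $\Lambda=\lceil K\ln(2kCL/(R_0\delta))\rceil$. Each cell keeps a *center* and a *radius* $R\in\{2,1,\dots,R_0\}$. These assert that, if the cell's classifier is right, its distribution is within $R$ of the center in $d$.

Each cell also keeps a *candidate* $r$ for its next center. On entering radius $R$, it sets
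$$r=(1-\beta R)\cdot\text{center}+\beta R/L.$$

Every observed outcome is recorded in all $k$ cells containing its input. Once a cell has $N_R=\lceil16\Lambda L/(\beta R)\rceil$ records, the empirical distribution of its first $N_R$ records is its *$R$-forecast*. Most cells may never collect that many. They shrink their radii through *trials*, which borrow the forecasts of a rival classifier.

A trial of $r$ at radius $R$ uses $2m$ pairs $(q_t,y_t)$, where $m=\lceil K\Lambda\sqrt L/R\rceil$ and $q_t$ is a forecast made before $y_t$. Let $F_t=\{o:q_t(o)>4r(o)\}$. For $u\le m<t$, call $(u,t)$ *flagged* if $y_u\in F_u\cup F_t$. Put
$$Z=\frac1{m^2}\Bigg[\sum_{(u,t)\text{ flagged}}8+\sum_{(u,t)\text{ unflagged}}\frac{\mathbf 1\{y_u=y_t\}}{r(y_u)}\Bigg]-1,$$
$$g_t=f_{q_t,r}-r(f_{q_t,r}),\qquad Y=\frac1{2m}\sum_t\big[g_t(y_t)-4\eta g_t(y_t)^2\big].$$
The trial *accepts* if $Z\le R/8$. Otherwise, if $Y\ge c_0R/4$, it *moves* the candidate to
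$$r'=(1-\beta R)\,r\,(1+\eta\bar g)+\beta R/L,$$
where a bar denotes an average over the $2m$ entries. Otherwise it is *inconclusive*. Every candidate is a distribution with entries at least $\beta R/L$.

The statistic $Z$ is a weighted collision count (Goldreich & Ron, 2000; Acharya et al., 2015). Flags remove outcomes that would make its variance large. The charge of 8 per flag prevents a bad forecast from hiding collisions. The move is a multiplicative-weights step, analyzed by relative entropy as in Hardt and Rothblum (2010). The *duels* below are a Hellinger version of the pairwise comparisons of Diuk et al. (2009).

**Algorithm 1.**

1. Make all classifiers *live*, with debt 0. Give every cell the uniform center and radius 2.
2. For each input $x$, consider the cells of live classifiers that contain $x$. Let $R(x)$ be their largest radius, $\Delta(x)$ the largest $\Delta$ between two of their centers, and $\hat p(x)$ the first of these centers.
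3. **If** $\Delta(x)>KR(x)$, hold a *duel*.
   - Output $\perp$ and observe $y$. Let classifiers $i,j$, with centers $q,r$, attain $\Delta(x)$.
   - Add $\Delta(x)/4-f_{q,r}(y)$ to the debt of $i$ and $\Delta(x)/4+f_{q,r}(y)$ to that of $j$.
   - Eliminate any classifier whose debt exceeds $K\Lambda$.
4. **Else if** $R(x)>R_0$, *audit* one of these cells with radius $R=R(x)$.
   - Output $\perp$ and observe $y$.
   - The cell has one list for each rival $i\in[k]$. If $(i,\sigma_i(x))$ had an $R$-forecast before this step, append that forecast and $y$ to list $i$, unless it already has $2m$ entries.
   - Run trials on the lists that have just reached $2m$ entries, stopping at the first conclusive one.
   - On acceptance, make the candidate the center and halve the radius. On a move, update the candidate. In either case, empty all the cell's lists.
   - If the cell has moved more than $K\Lambda$ times at this radius, eliminate its classifier.
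5. **Else** predict $\hat p(x)$.

The time per step is polynomial in $k,C,L,1/R_0$ and $\ln(1/\delta)$. If no classifier remains live, the algorithm may act arbitrarily.

### 2.4. Analysis

**Theorem 1.** *For all classifiers and $0<\epsilon,\delta<1$, Algorithm 1 with a suitable $R_0=\Theta(\epsilon^2)$ has sample complexity*
$$O\left(\frac{C(L+k\sqrt L)}{\epsilon^2}\ln^3\frac{2kCL}{\epsilon\delta}\right).$$

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that, for all $k\ge1$, $C,L\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/20$, some $k$ classifiers force every learner to have sample complexity*
$$\Omega\left(\frac{C(L+k\sqrt L)}{\epsilon^2}\right).$$

#### 2.4.1. Standard Inequalities

Let $\mathbb E_t$ condition on everything before the $t$-th outcome. We use Freedman's inequality in the form of Beygelzimer et al. (2011), made uniform in time by the maximal inequality for supermartingales. If $X_t$ are martingale differences with $|X_t|\le b$, and $0<\lambda\le1/b$ is fixed, then except with probability $2e^{-\Lambda}$ all partial sums satisfy
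$$\Big|\sum X_t\Big|\le\lambda\sum\mathbb E_tX_t^2+\Lambda/\lambda.\tag{1}$$
Consequently, for adapted $X_t\in[0,b]$, except with probability $4e^{-\Lambda}$,
$$\sum X_t\le2\sum\mathbb E_tX_t+b\Lambda,\qquad \sum\mathbb E_tX_t\le2\sum X_t+4b\Lambda.\tag{2}$$

For $|g|\le8$, writing $\sqrt p=\sqrt q+(\sqrt p-\sqrt q)$ and using Cauchy–Schwarz gives
$$p(g^2)\le2q(g^2)+c\,d(p,q),\qquad |p(g)-q(g)|\lesssim\sqrt{d(p,q)\,q(g^2)}+d(p,q).\tag{3}$$
For $f=f_{q,r}$, direct calculation gives
$$q(f)=-r(f)=\Delta(q,r)/2,\qquad q(f^2)+r(f^2)=\Delta(q,r).\tag{4}$$
Finally, if $\xi=\theta/r$, termwise comparison with $(\sqrt\xi-1)^2$ gives
$$\sum_{\xi\le8}r\,(\xi-1)^2+\theta(\xi>2)+r(\xi>2)\lesssim d(\theta,r).\tag{5}$$

#### 2.4.2. Trials

The following lemmas concern one trial. Each holds except with probability $c(L+C)e^{-\Lambda}$. We repeatedly use $\Lambda/m\le R/K\le\beta R$.

**Lemma 1.** *Fix a vector $\rho$ with entries at least $\beta R/L$. Let $z_1,\dots,z_{2m}\in[L]\cup\{*\}$ be adapted, with conditional laws $p_t$ satisfying $p_t\le8\rho$ on $[L]$. Define*
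$$e_t=\sum_{o\in[L]}\frac{(p_t(o)-\rho(o))^2}{\rho(o)}+p_t(*),\qquad N(o)=|\{u\le m:z_u=o\}|,$$
*and let $G=N/\rho$ on $[L]$ and $G(*)=0$. Then $\max G\le\beta m^2R/\Lambda$ and*
$$\Big|\sum_{t>m}\big(G(z_t)-\mathbb E_tG(z_t)\big)\Big|\le2\beta m^2(R+\bar e).$$

**Proof:** Let $\mu=\sum_{u\le m}p_u\le8m\rho$. For each outcome, (1) with $\lambda=\min\{1,\sqrt{\Lambda/(m\rho)}\}$ gives
$$|N-\mu|\lesssim\sqrt{\Lambda m\rho}+\Lambda.$$
Thus $G\lesssim m+\Lambda L/(\beta R)$, which implies the first claim for large $K$.

Also $|N-\mu|\le N+8m\rho$. Treating the cases $m\rho\ge\Lambda$ and $m\rho<\Lambda$ separately, we obtain $(N-\mu)^2\lesssim\Lambda(N+m\rho)$. By (2),
$$\sum_oN/\rho\le16mL+\Lambda L/(\beta R)\lesssim mL.$$
Cauchy–Schwarz gives $\sum_o(\mu-m\rho)^2/\rho\le2m^2\bar e$. Therefore
$$Q:=\sum_o(N-m\rho)^2/\rho\lesssim\Lambda mL+m^2\bar e.$$

Condition on a first half satisfying these bounds. The conditional variance of $G(z_t)$ is at most $\mathbb E_t(G(z_t)-m)^2\le8Q+m^2e_t$. These variances sum to at most $c(\Lambda m^2L+m^3\bar e)$. By the first claim, we may apply (1) with $\lambda=\Lambda/(\beta m^2R)$. The deviation is at most
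$$\beta m^2R+\frac{c\,m^2R}{\beta K^2}+\frac{c\,m^2\bar e}{\beta K},$$
which suffices for large $K$. □

The next lemma shows that no rival can mislead a cell of the right classifier.

**Lemma 2.** *Suppose every $y_t$ has conditional law $\theta$, and the forecasts are arbitrary. If the trial accepts, then $d(\theta,r)\le R/2$. If it moves, then*
$$\mathrm{KL}(\theta\|r')\le\mathrm{KL}(\theta\|r)-\eta c_0R/8.$$

**Proof:** Write $d=d(\theta,r)$, $\xi=\theta/r$ and $\xi'=\min\{\xi,4\}$. Apply Lemma 1 with $z_t=y_t$ and $\rho=\max\{r,\theta/4\}$. Then $\theta/\rho=\xi'$, and $\bar e\lesssim d$ by (5).

For $t>m$, let $n_t$ count the flagged pairs $(u,t)$, and let $D_t$ be the part of $G(y_t)$ contributed by these pairs. Since $\rho\ge r$,
$$m^2(Z+1)\ge\sum_{t>m}\big(8n_t+G(y_t)-D_t\big).$$
The flags are determined before $y_t$, so $\mathbb E_tD_t\le4n_t$. Also $0\le D_t\le\max G$. Hence (2) gives $\sum D_t\le8\sum n_t+\beta m^2R$. Since $\mathbb E_tG(y_t)=\sum_{u\le m}\xi'(y_u)$, Lemma 1 yields
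$$Z\ge\frac1m\sum_{u\le m}(\xi'(y_u)-1)-c\beta(R+d).$$

The forecasts no longer appear in this bound. We have
$$\theta(\xi'-1)=\sum_or\,(\xi\xi'-2\xi+1)\ge d,$$
because the bracket is $(\xi-1)^2$ for $\xi\le4$ and $2\xi+1$ otherwise. By (5), $\theta((\xi'-1)^2)\lesssim d$. Applying (1) with a small constant $\lambda$ gives $Z\ge d/2-c\beta(R+d)$. This exceeds $R/8$ if $d>R/2$.

For the second claim, (1) with $\lambda=\eta$, followed by (2), gives
$$\sum_t\theta(g_t-\eta g_t^2)\ge\sum_tg_t(y_t)-2\eta\sum_t\theta(g_t^2)-\Lambda/\eta\ge2mY-c\Lambda.$$
Concavity of the logarithm and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ now imply
$$\mathrm{KL}(\theta\|r)-\mathrm{KL}(\theta\|r')\ge\theta(\ln(1+\eta\bar g))+\ln(1-\beta R)\ge\eta Y-c\beta R.$$
A move has $Y\ge c_0R/4$, so the claim follows for small $\beta$. □

Conversely, the right classifier brings any cell's trial to a conclusion.

**Lemma 3.** *Suppose the conditional laws $\theta^t$ of $y_t$ are chosen adaptively from a fixed set of $C$ distributions, and $(\sqrt{q_t}-\sqrt{\theta^t})^2\le\beta R/(4L)$ at every outcome. Then the trial is conclusive.*

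**Proof:** Write $d_t=d(\theta^t,r)$ and $\xi_t=\theta^t/r$. The hypothesis gives $|\sqrt{q_t}-\sqrt{\theta^t}|\le\sqrt r/2$. Therefore $\xi_t>2$ on $F_t$ and $\xi_t\le8$ off $F_t$.

Apply Lemma 1 with $\rho=r$, taking $z_t=*$ if $y_t\in F_t$ and $z_t=y_t$ otherwise. By (5), $e_t\lesssim d_t$. The unflagged sum in $Z$ is exactly $\sum_{t>m}G(z_t)$. We may therefore replace each unflagged term by $\xi_t(y_u)$, changing $Z$ by at most $c\beta(R+\bar d)$.

For each of the $C$ distributions $\theta$, define $\psi_\theta=\theta/r-1$ where $\theta\le2r$, and $\psi_\theta=7$ elsewhere. After the replacement, the term of any pair $(u,t)$, flagged or not, is at most
$$1+\psi_{\theta^t}(y_u)+8\cdot\mathbf 1\{y_u\in F_u\}.$$
By (5), both $r(\psi_\theta)$ and $r(\psi_\theta^2)$ are at most $c\,d(\theta,r)$. By (3), both $\theta^u(\psi_\theta)$ and $\theta^u(\psi_\theta^2)$ are at most $c(d(\theta,r)+d_u)$. Thus (1) gives, simultaneously for the $C$ choices of $\theta$,
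$$\sum_{u\le m}\psi_\theta(y_u)\lesssim m\,d(\theta,r)+m\bar d+\Lambda.$$
This union bound covers the later, adaptive choice of $\theta^t$. Also $\sum_{u\le m}\mathbf 1\{y_u\in F_u\}\lesssim m\bar d+\Lambda$ by (2) and (5). Altogether, $Z\lesssim\bar d+\beta R$. Choose $c_0$ so that the trial accepts whenever $\bar d\le c_0R$ and $\beta\le c_0$.

Suppose instead that $\bar d>c_0R$, and write $\Delta_t=\Delta(q_t,r)$. By (4), $q_t(g_t)=\Delta_t$ and $q_t(g_t^2)\le3\Delta_t$. Since $d(q_t,\theta^t)\le\beta R$, inequalities (1)–(3) give
$$Y\ge\frac1{2m}\sum_t\theta^t(g_t-9\eta g_t^2)-c\beta R\ge\tfrac34\bar\Delta-c\beta R.$$
Finally, $\Delta_t\ge d(q_t,r)\ge d_t/2-\beta R$. Hence $Y\ge\frac38\bar d-c\beta R\ge c_0R/4$. □

#### 2.4.3. The Upper Bound

Define the *width* of $x$ to be $w(x)=R(x)+\Delta(x)$.

**Lemma 4.** *With probability at least $1-\delta$, at all times $j^*$ is live and $d(\hat p(x),p_x)\le2w(x)$ for every $x$. Moreover, the widths at the $\perp$ steps sum to at most $B=O(\Lambda^3C(L+k\sqrt L))$.*

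**Proof:** Call a period between two emptyings of a cell's lists a *stage*. A cell has at most $\Lambda$ radii and $K\Lambda+1$ stages per radius. Each rival runs at most one trial per stage.

Membership of a step in a list is decided before its outcome is seen. The preceding lemmas therefore apply conditionally on the start of the stage; an unfinished list can be padded with dummy entries. Apply Lemma 2 to all trials in cells of $j^*$.

For each $R$-forecast $q$ of a cell $(j^*,\ell)$, applying (1) to each outcome, with $\lambda=\min\{1,\sqrt{\Lambda/(N_R\theta_\ell)}\}$, gives
$$(\sqrt q-\sqrt{\theta_\ell})^2\le4\Lambda/N_R\le\beta R/(4L).$$
Apply Lemma 3 to all trials whose rival is $j^*$. Formally, we apply it after replacing any inaccurate forecast by the true law, which changes nothing when all forecasts are accurate. The choice of $\Lambda$ covers the union of these failure events and the one for duels below.

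*Correctness.* By Lemma 2, every center and radius of $j^*$ is valid. On entering radius $R$, a cell of $j^*$ has $d(\theta,r)\le3R$ and $\theta/r\le L/(\beta R)$. The inequality
$$\xi\ln\xi-\xi+1\lesssim(1+\max\{0,\ln\xi\})(\sqrt\xi-1)^2$$
gives $\mathrm{KL}(\theta\|r)\lesssim R\Lambda$. By Lemma 2, the cell makes at most $c\Lambda\le K\Lambda$ moves at this radius.

In a duel involving $j^*$, its center is within $\Delta(x)/K$ of the truth. By (3) and (4), its debt increment has mean at most $-\Delta(x)/8$ and variance at most $c\Delta(x)$. By (1) with a small constant $\lambda$, its debt never exceeds $c\Lambda\le K\Lambda$. So $j^*$ stays live, and the triangle inequality gives $d(\hat p(x),p_x)\le2w(x)$.

*Total width.* A duel adds $\Delta(x)/2$ to the total debt, and no debt exceeds $K\Lambda+2$. Duels therefore contribute $O(k\Lambda)$.

An audit at radius $R$ has width $O(R)$. At most $CN_R$ such audits occur while the relevant cell of $j^*$ lacks an $R$-forecast. Over all radii, these contribute $O(\Lambda^2CL)$.

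Every other audit extends the list for rival $j^*$. By Lemma 3, a stage has at most $2m$ such audits, contributing $O(\Lambda\sqrt L)$. There are $O(kC\Lambda^2)$ stages. □

**Proof of Theorem 1:** Let $R_0$ be the largest power of two with $2(K+1)R_0\le\epsilon^2$. Predictions have $w(x)\le(K+1)R_0$, so they are $\epsilon$-accurate. Every $\perp$ has $w(x)>R_0$, so there are at most $B/R_0$ of them. □

#### 2.4.4. The Lower Bound

We use $k(C-1)$ inputs, called *sites*, indexed by $(j,\ell)\in[k]\times[C-1]$. Classifier $j$ gives type $\ell$ to site $(j,\ell)$, and type $C$ to all inputs other than its own sites.

**Lemma 5.** *For these classifiers, any family $\mathcal P$ with finite $n_{\rm test}(2\epsilon)$, and $\delta\le1/20$, every sample complexity satisfies $\zeta\ge k(C-1)\,n_{\rm test}(2\epsilon)/20$.*

**Proof:** Let $M=k(C-1)$ and $N=n_{\rm test}(2\epsilon)$, which we may assume is positive. Choose $q$ for which $N-1$ samples do not suffice.

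To test an unknown $p\in\mathcal P$, pick a uniformly random site. Simulate the learner while presenting the sites in order, $N$ times each. Use samples from $p$ at the chosen site and from $q$ elsewhere. This is a legal target. Accept if the learner predicts at the chosen site and its first prediction there is within $\epsilon$ of $q$. The decision uses at most $N-1$ samples from $p$.

If $\mathrm{TV}(p,q)>2\epsilon$, acceptance implies an inaccurate prediction, and so has probability at most $\delta$. If $p=q$, the run is independent of the chosen site. In a successful run, at most $\zeta/N$ sites receive no prediction, so acceptance has probability at least $1-\delta-\zeta/(NM)$. Thus $\zeta<NM/20$ would contradict the choice of $q$. □

We next recall the family of Paninski (2008). On outcomes $(o,\pm)$ with $o\in[\nu]$, define
$$\theta_v(o,\pm)=\frac{1\pm\alpha v_o}{2\nu},\qquad v\in\{\pm1\}^\nu,\quad 0<\alpha\le\tfrac12.$$
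Put $N_1=\lfloor\sqrt\nu/(4\alpha^2)\rfloor$ and $N_2=\lfloor\nu/(200\alpha^2)\rfloor$. The following facts are standard.

**Lemma 6.** *Let $v$ be uniformly random.*

*(a) The law of $N_1$ samples from $\theta_v$ is within total variation $1/10$ of that of $N_1$ uniform samples.*

*(b) Any guess $g\in\{\pm1\}^\nu$ based on $N_2$ samples has $\Pr(\langle g,v\rangle>\nu/2)\le11/15$.*

**Proof:** For (a), with $v'$ an independent copy of $v$,
$$1+\chi^2=\mathbb E\big(1+\alpha^2\langle v,v'\rangle/\nu\big)^{N_1}\le e^{N_1^2\alpha^4/(2\nu)}\le e^{1/32},$$
and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. For (b), distributions differing in one sign have relative entropy at most $4\alpha^2/\nu$. Pinsker's inequality gives $\mathbb E[g_ov_o]\le1/10$. Apply Markov's inequality to $1+\langle g,v\rangle/\nu$. □

**Proof of Theorem 2:** Take $\nu=\lfloor L/2\rfloor$ and $\alpha=10\epsilon$. Each $\theta_v$ is at distance $5\epsilon$ from the uniform distribution on these outcomes. Lemmas 5 and 6(a) give $\zeta=\Omega(kC\sqrt L/\epsilon^2)$.

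For the other term, give the sites $(1,\ell)$ independent random distributions $\theta_v$, and present each site $N_2$ times. A prediction yields a guess $g$ by choosing the likelier outcome in each pair. Each wrong sign contributes at least $\alpha/(2\nu)$ to the total variation error. An accurate prediction therefore has $\langle g,v\rangle\ge3\nu/5$.

By Lemma 6(b), for each site, the probability that the run succeeds and makes no prediction there is at least $4/15-\delta>1/5$. Summing over sites gives $\zeta\ge(C-1)N_2/5=\Omega(CL/\epsilon^2)$. □

The bounds also match for the classifiers that Diuk et al. build from subsets of sensors or parents.

**Corollary 1.** *Fix $D\ge1$. Suppose the outcome distribution depends on an unknown $D$ of $n$ features, each with $W\ge2$ values. For $L,\epsilon,\delta$ as in Theorem 2, the optimal sample complexity is*
$$\tilde\Theta\Big(W^D\Big(L+\binom nD\sqrt L\Big)\Big/\epsilon^2\Big).$$

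**Proof:** Theorem 1 gives the upper bound. For the lower bound, use as sites the $\binom nD(W-1)^D$ inputs with exactly $D$ nonzero features. Each is the only site in a cell of the classifier given by its support, which is all that Lemma 5 uses. The sites with one fixed support give the other term. □

## 3. Other Families of Outcome Distributions

Diuk et al. suggest applying their method to continuous outcomes. Lemma 5 already gives a lower bound for any family. We now prove a converse that uses a tester and a learner as black boxes. Sums in $d$ and $\Delta$ become integrals, and we fix versions of $f$ with $|f|\le1$ and $f_{q,r}=-f_{r,q}$ everywhere.

In this section, let $\Lambda=\lceil K\ln(2kC/\delta)\rceil$ and $n=\max\{1,n_{\rm test}(\epsilon/8)\}<\infty$. Assume that $n_{\rm learn}$ samples from any $p\in\mathcal P$ suffice to produce $q\in\mathcal P$ with $d(p,q)\le\beta/n$, except with probability $e^{-\Lambda}$.

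### 3.1. Solution

The intersection of two cells has a single outcome distribution if *either* classifier is right. We learn forecasts on these intersections. Each cell eventually receives a *label*, which is its prediction.

**Algorithm 2.** Process every observation $(x,y)$ separately for each ordered pair of classifiers $(j,i)$. Write $\ell=\sigma_j(x)$ and $\ell'=\sigma_i(x)$.

1. If the pair has no forecast for $\ell'$, put $y$ in its *bin* $(\ell,\ell')$. When this bin has $n_{\rm learn}$ samples, learn from them the pair's forecast for $\ell'$.
2. Otherwise, if cell $(j,\ell)$ is unlabeled, append the forecast and $y$ to that cell's list for rival $i$.
3. When a list first reaches $N=K\Lambda n$ entries $(q_s,y_s)$, compute
$$S=\frac1{N^2}\sum_{s,u}\big[f_{q_s,q_u}(y_s)-2\eta f_{q_s,q_u}(y_s)^2\big].$$
If $S>\beta/n$, eliminate $j$. Otherwise split the list into $K\Lambda$ consecutive batches of size $n$. Label the cell with any $q_u$ whose identity test accepts a majority of the batches.

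On input $x$, output $\perp$ if a live classifier's cell containing $x$ is unlabeled. If all these labels exist and are pairwise within $\epsilon/2$ in total variation, predict one of them.

In the remaining case, two classifiers have labels $q,r$ with $q(E)-r(E)>\epsilon/2$ for some event $E$. Output $\perp$ and add
$$q(E)-\mathbf 1_E(y)-\epsilon/5\qquad\text{and}\qquad\mathbf 1_E(y)-r(E)-\epsilon/5$$
to their respective debts. Eliminate any classifier whose debt exceeds $4\Lambda/\epsilon$. This duel is a sequential Scheffé test (Devroye & Lugosi, 2001).

### 3.2. Analysis

**Theorem 3.** *Under the assumptions of this section, Algorithm 2 has sample complexity*
$$O\big(kCn\Lambda+k\Lambda/\epsilon^2+C^2n_{\rm learn}\big).$$

**Proof:** Fix a pair $(j,i)$ containing $j^*$. Each of its bins has one outcome law. For the analysis, draw the contents of all $C^2$ bins in advance, run the learner on each, and condition on the results. This fixes $C^2$ *possible forecasts*. List outcomes retain their conditional laws, since no outcome enters both a bin and a list of this pair. We apply each bound below to all possible forecasts. The choice of $\Lambda$ covers the union over forecasts, lists and pairs.

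*Suppose $j=j^*$.* A list's outcomes have a common law $\theta$. For a fixed possible forecast $q$, (1) and (2) give
$$\sum_s\big[f_{q_s,q}(y_s)-2\eta f_{q_s,q}(y_s)^2\big]\le\sum_s\theta(f_{q_s,q})+c\Lambda.$$
Average over $q=q_u$. The means cancel by antisymmetry, so $S\le c\Lambda/N\le\beta/n$. By Hoeffding's inequality, no possible forecast farther than $\epsilon/8$ from $\theta$ wins a majority. The labels of $j^*$ are thus $\epsilon/8$-accurate.

In a duel, its debt increment has mean at most $-3\epsilon/40$ and variance at most $1/4$. By (1) with $\lambda=\epsilon/4$, it is never eliminated. All predictions are therefore accurate.

*Suppose $i=j^*$.* Let $\theta^s$ be the conditional law of $y_s$. The learner's guarantee gives $d(q_s,\theta^s)\le\beta/n$. Applying (1)–(4) for each possible $q$, and then averaging, gives
$$S\ge\frac1{4N^2}\sum_{s,u}\Delta(q_s,q_u)-c\beta/n.$$
If $j$ is not eliminated, some $q_u$ consequently satisfies
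$$\frac1N\sum_sd(\theta^s,q_u)\lesssim\beta/n.\tag{6}$$

Fix a possible forecast $q$. Call a batch *close* if its values $d(\theta^s,q)$ sum to at most $1/100$. Given the past, the probability that a batch is close and is rejected by the test for $q$ is at most $0.2$.

To see this, switch the batch's outcome law to $q$ just before that sum would exceed $1/100$. Close batches are unaffected. Compare this process with one in which all outcomes of the batch are drawn from $q$. Along every path, the product of the one-step Hellinger affinities, each of the form $1-d/2$, is at least $1-1/200$. Backward induction gives the same lower bound for the affinity of the two processes. Their total variation distance is thus at most $0.1$, and the second is rejected with probability at most $0.1$.

By Azuma's inequality, at most a $0.3$ fraction of the batches are close and rejected. For the forecast in (6), at most a $0.1$ fraction are not close. That forecast wins a majority. Hence a full list for rival $j^*$ always labels the cell or eliminates its classifier.

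*Counting.* Each duel adds more than $\epsilon/10$ to the total debt, so there are $O(k\Lambda/\epsilon^2)$ duels. Any other $\perp$ involves an unlabeled cell of a live classifier $j$. At most $kCN$ such steps extend that cell's list for $j^*$. In the rest, the pair $(j,j^*)$ has no forecast for the true type, which has therefore been observed fewer than $Cn_{\rm learn}$ times. There are at most $C^2n_{\rm learn}$ such steps. □

For example, Gaussians in $\mathbb R^b$ with identity covariance have $n_{\rm test}(\epsilon)=\Theta(\sqrt b/\epsilon^2)$ for small $\epsilon$ (Ingster & Suslina, 2003). For $C\ge2$, $\delta\le1/20$ and sufficiently large $k$, their worst-case sample complexity is thus $\tilde\Theta(kC\sqrt b/\epsilon^2)$. Training all candidates costs order $kCb/\epsilon^2$.

## 4. Feature Selection in Relocatable Action Models

In a relocatable action model (Leffler et al., 2007), an action produces one of $L$ observed outcomes. Its distribution depends only on the action and the type of the current state. A known function of the state and outcome gives the next state. We assume finitely many states, $A$ actions, and known rewards $\mathrm{rew}(s,a)\in[0,1]$. As in SCRAM-$R_{\max}$, the type function is one of $k$ given classifiers with $C$ types.

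Let $H=1/(1-\gamma)$. A timestep is a *mistake* if the agent's conditional expected discounted return is more than $\epsilon$ below optimal. A *sample complexity of exploration* bounds the number of mistakes with probability $1-\delta$ (Kakade, 2003).

### 4.1. Solution

Run Algorithm 1 on state–action pairs, which have $CA$ types. Pass it the outcome whenever it outputs $\perp$. The agent acts greedily for the optimistic Bellman equation, in which each pair $x$ may use any distribution $p$ with $d(p,\hat p(x))\le2w(x)$. We do not address the computational cost of planning.

### 4.2. Analysis

The use of variances to obtain $H^3$, and of waiting states in the lower bound, follows Lattimore and Hutter (2012).

**Theorem 4.** *For $0<\epsilon,\delta<1$ and a suitable $R_0=\Theta(\epsilon^2/H^3)$, the agent's sample complexity of exploration is*
$$O\left(\frac{AC(L+k\sqrt L)H^3}{\epsilon^2}\ln^4\frac{2kCALH}{\epsilon\delta}\right).$$

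**Proof:** Run Algorithm 1 with confidence $\delta/2$. Let $\tau$ be the first time at which a conclusion of Lemma 4 fails, so that $\Pr(\tau<\infty)\le\delta/2$.

Divide all values by $H$, and let $v_t\in[0,1]$ be the optimistic value function. It changes only when a radius is halved or a classifier is eliminated, hence $O(B)$ times. Before $\tau$, we have $v_t\ge v^*$. At the chosen pair, of width $w_t$, the optimistic and true laws satisfy $d(\tilde p,p)\le8w_t$.

Put $\lambda=\epsilon/(3H)$ and $\phi(v)=v+\lambda v^2$. Let $g$ map each outcome to the value under $v_t$ of the resulting state. Applying (3) to $g-p(g)$, and using that $\phi$ is 3-Lipschitz on $[0,1]$, gives
$$\phi(\tilde p(g))\le\phi(p(g))+\lambda\operatorname{Var}_pg+cw_t/\lambda=p(\phi\circ g)+cw_t/\lambda.$$
Choose $R_0=\Theta(\lambda^2/H)$ so that the last term is at most $\lambda/H$ whenever Algorithm 1 predicts.

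Let $\Phi_t=\phi(v_t(s_t))\mathbf 1\{t<\tau\}$. Convexity of $\phi$ and the Bellman equation give
$$\Phi_t\le(1-\gamma)(\mathrm{rew}_t+2\lambda)+\gamma\mathbb E_t\Phi_{t+1}+\mathbb E_tb_t,$$
where
$$b_t=\mathbf 1\{t<\tau\}\Big(\frac{cw_t}\lambda\mathbf 1\{\perp\text{ at }t\}+2\cdot\mathbf 1\{v_{t+1}\ne v_t\text{ or }\tau=t+1\}\Big).$$
On every run, $\sum_tb_t=O(B/\lambda)$.

Unrolling the inequality shows that a mistake at $t<\tau$ implies
$$\Psi_t:=\mathbb E_t\sum_{s\ge t}\gamma^{s-t}b_s>\lambda.$$
From any history, the expected sum of the remaining $\Psi_t$ is $O(HB/\lambda)$. By Markov's inequality, with conditional probability at least $1/2$, only $O(HB/\lambda^2)$ further steps have $\Psi_t>\lambda$. Applying this $\lceil\log_2(2/\delta)\rceil$ times in succession proves the theorem. □

**Theorem 5.** *There is a constant $\epsilon_0>0$ with the following property. Let $k\ge1$, $C,A\ge2$, $L\ge3$, $\epsilon\le\epsilon_0$, $\delta\le1/20$ and $H\ge L+\log_2(kC)$. If the number of states is unrestricted, every agent, possibly randomized, has worst-case sample complexity of exploration*
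$$\Omega\left(\frac{AC(L+k\sqrt L)H^3}{\epsilon^2}\right).$$

**Proof:** Let $h=\lceil H\rceil$, $\nu=\lfloor(L-1)/2\rfloor$ and $\alpha=c_1\epsilon/H$, for a large constant $c_1$ chosen below. Take $\epsilon_0$ small enough that $\alpha h\le1$, $N_1\ge1$ and $N_2\ge10$.

In every type, action 0 produces a reserved outcome. The other actions produce outcomes $(o,\pm)$, uniformly unless specified otherwise. The agent can therefore write a bit into the state by choosing whether to play action 0.

Play proceeds in rounds with four phases:

1. The agent waits for $h$ steps.
2. For $h$ steps it writes bits, which specify a site and a guess $g\in\{\pm1\}^\nu$. The assumption on $H$ provides enough bits.
3. It acts once in a state classified like that site in Section 2.4.4. It *wins* if the outcome $(o,\pm)$ has sign $g_o$.
4. For $h$ steps it receives reward 1 after a win and 0 after a loss.

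States outside phase 3 have type $C$, and unspecified rewards are 0. The starting state of the next round does not depend on the play.

Call a round *bad* if the agent's choices have expected total reward at least $\alpha h/4$ below the best possible. Discount factors within a round are bounded below by a constant. We can therefore choose $c_1$ so that a waiting step is a mistake whenever its round has conditional probability at least $1/12$ of being bad.

Suppose that, on a random instance, the first $T$ rounds contain at least $T/6$ bad rounds in expectation. Their $hT$ waiting steps then contain at least $hT/12$ mistakes in expectation. With probability at least $1/12-1/100>\delta$, they contain at least $hT/100$ mistakes. The same then holds for some fixed instance. We exhibit two suitable values of $T$.

*Testing.* An *arm* is a site together with a nonzero action, so there are $M=k(C-1)(A-1)$ arms. One uniformly random arm has law $\theta_v$, with $v$ uniform. Playing action 0 in phase 3 gives reward $1/2+\alpha/4$ at each step of phase 4. The optimal winning probability is $1/2+\alpha/2$, so every round that does not use the special arm is bad.

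Assume $M\ge50$, and let $T=\lfloor MN_1/10\rfloor\ge5N_1$. If all arms were uniform, the randomly selected arm would be used more than $N_1$ times with probability at most $1/10$. This event depends on that arm only through its first $N_1$ outcomes. By Lemma 6(a), its actual probability is at most $1/5$. The expected number of bad rounds is thus at least $(4/5)^2T$. This gives $\Omega(kCA\sqrt L\,H^3/\epsilon^2)$ mistakes.

*Learning.* Use only the $M'=(C-1)(A-1)$ arms at sites $(1,\ell)$, and give them independent random laws $\theta_v$. Rounds designate these arms cyclically. Phase 3 takes place at the designated site regardless of the bits written, and pays reward 1 for the designated action. Action 0 counts as a loss. A round is bad whenever $\langle g,v\rangle\le\nu/2$ for its designated arm, since using another action forfeits a reward of $1\ge\alpha h/4$.

Let $T=M'\lfloor N_2/10\rfloor$. At most $M'/10$ arms are used more than $N_2$ times, and these are designated in at most $T/10$ rounds. Until an arm exceeds that count, the agent has seen at most its first $N_2$ outcomes. By Lemma 6(b), the expected number of bad rounds is at least $(4/15-1/10)T=T/6$. This gives $\Omega(CALH^3/\epsilon^2)$ mistakes.

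If $M<50$, the second bound alone has the claimed order. Otherwise, take the larger of the two. □

## 5. Conclusions

With $L$ outcomes, the worst-case cost of training one sub-algorithm per classifier can be reduced by a factor of $\min\{k,\sqrt L\}$ and no further, up to logarithms. The part of the cost that grows linearly with $k$ is governed by identity testing. This also holds for other Hellinger-learnable outcome families, up to the additive terms of Theorem 3, and for exploration in relocatable action models under the conditions of Theorem 5.

The models in Theorem 5 have long horizons and exponentially many states, so smaller models may permit better bounds. Corollary 1 determines the cost of learning one factor of a dynamic Bayes network with unknown parents. It does not determine the cost of learning all the factors together.

## References

Acharya, J., Daskalakis, C., & Kamath, G. (2015). Optimal testing for properties of distributions. *NIPS*.

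Beygelzimer, A., Langford, J., Li, L., Reyzin, L., & Schapire, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Bhattacharyya, A., Choo, D., George John, P., & Gouleakis, T. (2025). Learning multivariate Gaussians with imperfect advice. *ICML*.

Devroye, L., & Lugosi, G. (2001). *Combinatorial methods in density estimation*. Springer.

Diuk, C., Li, L., & Leffler, B. R. (2009). The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *ICML*.

Garg, S., Pabbaraju, C., Shiragur, K., & Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.

Goldreich, O., & Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*, TR00-020.

Hardt, M., & Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

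Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

Kakade, S. (2003). *On the sample complexity of reinforcement learning*. Doctoral dissertation, University College London.

Lattimore, T., & Hutter, M. (2012). PAC bounds for discounted MDPs. *ALT*.

Leffler, B. R., Littman, M. L., & Edmunds, T. (2007). Efficient reinforcement learning with relocatable action models. *AAAI*.

Levi, R., Ron, D., & Rubinfeld, R. (2013). Testing properties of collections of distributions. *Theory of Computing*, 9.

Li, L., Littman, M. L., & Walsh, T. J. (2008). Knows what it knows: A framework for self-aware learning. *ICML*.

Maillard, O.-A., Munos, R., & Ryabko, D. (2011). Selecting the state-representation in reinforcement learning. *NIPS*.

Marienwald, H., Fermanian, J.-B., & Blanchard, G. (2021). High-dimensional multi-task averaging and application to kernel mean embedding. *AISTATS*.

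Modi, A., Jiang, N., Tewari, A., & Singh, S. (2020). Sample complexity of reinforcement learning using linearly combined model ensembles. *AISTATS*.

Osband, I., & Van Roy, B. (2014). Model-based reinforcement learning and the eluder dimension. *NIPS*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.
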